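# Exact Isomorphism Pruning for Arbitrary Symmetry Groups in Randomized Quasipolynomial Time per Node

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetry pruning in branch-and-bound is *exact* if it keeps one vector from each orbit and discards every subproblem that contains none of the kept vectors. Modified orbital branching achieves this cheaply for full orbitopes. For general groups, isomorphism pruning achieves it through a lexicographic test that is coNP-complete. We show that this hardness can be avoided if the pruning method also chooses the branching variables. For every permutation group on $n$ binary variables, given by generators, exact pruning is possible in time $\exp((\log n)^{O(1)})$ per node. The method uses a random seed. It is exact for every seed, and with probability at least $1-2^{-n}$ the time bound holds at all nodes at once. A deterministic version also keeps one vector per orbit, with a bound on the tree that is larger by a factor $n^5$. The proofs use Babai's canonical forms and the classification of large primitive groups.

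## 1 Introduction

Branch-and-bound does redundant work on a symmetric integer program, because it meets each solution in many equivalent forms. The ideal remedy is to select one representative of each orbit of 0/1 vectors and to enter only those subproblems that contain a representative. We call this *exact pruning*. If the group $\mathcal G$ has $N(\mathcal G)$ orbits on $\{0,1\}^n$, an exactly pruned tree has at most $N(\mathcal G)$ nodes at each depth.

Ostrowski, Anjos and Vannelli [17] strengthened orbital branching [18] and obtained exact pruning, in polynomial time per node, when $\mathcal G$ permutes the columns of a 0/1 matrix. Their method restricts the order of branching. Orbitopal fixing [6, 12] treats the same groups; see [9] for a common framework.

For arbitrary groups, Margot's isomorphism pruning [14] is exact, but, as stressed in [17], it needs an expensive test at every node. One must decide whether a vector is lexicographically largest in its orbit, and this problem is coNP-complete [4, 13]. A suitable order of the variables makes it polynomial for groups with bounded nonabelian composition factors [4]. That class does not include the symmetries of graphs, designs or codes.

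Other representatives are much easier to compute, since Babai [3] finds canonical forms under any permutation group in quasipolynomial time. However, a canonical form tells us only which *leaves* to keep. For example, let $\mathcal G$ consist of all permutations of three variables, with representatives

$$000,\qquad 100,\qquad 011,\qquad 111.$$

At the node $x_1=0,\ x_2=1$, setting the free variable to zero does not give a representative, yet the node must be kept. In general, finding a representative in a node may mean searching exponentially many completions.

In this paper we prove that exact pruning is nevertheless possible in quasipolynomial time per node, for every group. As usual, $F_0^a$ and $F_1^a$ denote the variables fixed to zero and to one at node $a$.

**Theorem 1.1** *Let $\mathcal G$ be a permutation group on $n$ binary variables, given by generators. There is an algorithm that draws $n^{O(1)}$ random bits once, and then at each node chooses a branching variable and decides which children to keep, with the following properties.*

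*(a) The nodes kept at depth $n$ form a set $\mathcal R$ with exactly one vector from each orbit.*

*(b) Every kept node contains a vector of $\mathcal R$. In particular, there are at most $N(\mathcal G)$ nodes at each depth.*

*(c) Among the distinct sets $F_1^a$ in the tree, at most $n^5$ lie in any one orbit.*

*(d) With probability at least $1-2^{-n}$, every node is processed in time $\exp((\log n)^{O(1)})$. The computation uses only the node, the generators and the random bits.*

*Properties (a)–(c) hold for every choice of the bits. There is also a deterministic algorithm with properties (a) and (c), the time bound in (d), and at most $n^5N(\mathcal G)$ nodes at each depth.*

We know of no earlier method that combines exact pruning for arbitrary groups with a quasipolynomial bound per node. Two methods come close.

- McKay's canonical augmentation [16], combined with [3], generates non-isomorphic sets in quasipolynomial time each. Applied one variable at a time, it fixes nothing to zero, so its nodes are not disjoint subproblems.
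- Junttila, Karppa, Kaski and Kohonen [11] branch along a fixed sequence of variables and reject isomorphic partial assignments. A node that survives their test need not lead to a kept leaf.

Our construction borrows from both. It also uses the recursion over orbits and blocks of Babai and Luks [4], subgroup ladders in the sense of Schmalz [19], and Babai's analysis of alternating quotients [2]. The new steps are a branching order for which (c) holds for every group, and a random choice of representatives that turns (c) into (b). The result concerns worst-case complexity, and we make no claim about practical running times.

Section 2 collects the group theory that we use. Section 3 describes the form of the tree, and Section 4 constructs it. Section 5 proves Theorem 1.1 and applies it to integer programs. Section 6 concludes.

## 2 Symmetry and Permutation Groups

### 2.1 Background on Symmetry

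Logarithms are to base 2, and $[j]=\{1,\dots,j\}$. *Quasipolynomial* means $\exp((\log n)^{O(1)})$. Let $\Omega$ be an ordered set of $n$ variables. We identify a 0/1 vector with the set $X\subseteq\Omega$ of its ones.

For $\Gamma\le\mathrm{Sym}(\Omega)$, the setwise stabilizer of $X$ is $\Gamma_X$. If $\Delta\subseteq\Omega$ is invariant, $\mathrm{Proj}_\Delta(\Gamma)$ is the group induced on $\Delta$. A transitive group of degree $n\ge2$ preserves a partition into $m\ge2$ *blocks* of size $n/m$ on which it acts primitively. The blocks may be single variables.

Orbits, block systems, group orders, kernels of actions and pointwise stabilizers can be computed in polynomial time. So can an element mapping one tuple of points to another, if one exists. Coset representatives of a subgroup can be listed in time polynomial in $n$ and the index. See [20] for these facts.

We always replace a list of generators by the lexicographically least coset representatives in the chain of point stabilizers. This takes polynomial time, and it makes the output of a deterministic algorithm depend only on the group.

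### 2.2 Results from Group Theory

We use four known theorems.

**Theorem 2.1 (Babai [2, 3]; see also [10])** *Given $\Gamma\le \mathrm{Sym}(\Omega)$ and $X,Y\subseteq\Omega$, the following can be computed in deterministic quasipolynomial time:*

- *generators of $\Gamma_X$;*
- *an element of $\Gamma$ mapping $X$ to $Y$, or the information that there is none;*
- *a member $\mathrm{can}(\Gamma,X)$ of the orbit of $X$ that depends only on $\Gamma$ and that orbit.*

Put $\lambda(n)=2(4\lfloor\log n\rfloor)^6$. The next statement is a weak form of the classification of large primitive groups.

**Theorem 2.2 (Cameron [7], Maróti [15]; algorithm in [5])** *Let $P$ be primitive of degree $m\ge2$, with $|P|>m^{\lambda(m)}$. Then there are integers $r,s,t$ with $1\le t\le s/2$ and $m=\binom st^r$, and an identification of the points with the $r$-tuples of $t$-subsets of $[s]$, under which*

$$\mathrm{Alt}([s])^r\le P\le \mathrm{Sym}([s])\wr \mathrm{Sym}([r]).$$

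*The identification can be computed in polynomial time.*

**Theorem 2.3 (Jordan, Liebeck; see [8, Theorems 5.2A and 5.2B])** *Let $s\ge10$, $1\le h\le s/4$ and $\mathrm{Alt}([s])\le K\le\mathrm{Sym}([s])$. If $H\le K$ has index less than $\binom sh$, then $H$ preserves a set $T$ with $|T|<h$ and contains $\mathrm{Alt}([s]\setminus T)$.*

The set $T$ is unique, being the complement of the only orbit of $H$ with more than $s/2$ points.

**Theorem 2.4 (Babai's Unaffected Stabilizers Lemma [2])** *Let $\Gamma$ have degree $n$, and let $\varphi$ be a homomorphism from $\Gamma$ onto $\mathrm{Alt}(U)$, where $|U|>\max\{8,\,2+\log n\}$. Call a point $\omega$ unaffected if $\varphi(\Gamma_\omega)=\mathrm{Alt}(U)$. Then $\varphi$ maps the pointwise stabilizer of all unaffected points onto $\mathrm{Alt}(U)$.*

## 3 Branching by Windows

A *skeleton* on $\Omega$ is a branching tree in which every node with a free variable has its 0-child, while its 1-child may be missing. All leaves have depth $n$, and we identify each leaf with its set of ones. Following 0-children from a node $a$ leads to the leaf $F_1^a$. So the leaves are exactly the sets $F_1^a$ that occur in the tree.

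Most of the work lies in the following deterministic statement.

**Theorem 3.1** *To every group $\Gamma\le\mathrm{Sym}(\Omega)$ of degree $n\ge1$ one can assign a skeleton $\mathcal T(\Gamma)$ such that each orbit of subsets of $\Omega$ contains at least one and at most $n^5$ leaves. The following tasks take deterministic quasipolynomial time.*

- Branch: *given a node, return its branching variable and say whether its 1-child is present.*
- Copies: *given $X\subseteq\Omega$, list all leaves in the orbit of $X$.*

The proof is by induction on $n$ and ends in Section 4.4. For $n=1$ we keep both children of the root. We write $\mathrm{rep}(\Gamma,X)$ for the lexicographically largest set in the list returned by Copies.

For $n\ge2$, the skeleton is assembled from three pieces of data.

1. An ordered partition of $\Omega$ into *windows* $\Delta_1,\dots,\Delta_w$, each of size less than $n$. We put $\Omega_i=\Delta_1\cup\dots\cup\Delta_i$.
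2. For each $i$ and each $Y\subseteq\Omega_{i-1}$, a subgroup $H_{i,Y}\le\Gamma$ that stabilizes $Y$ and $\Delta_i$. Let $\mathcal T_{i,Y}$ and $\mathrm{rep}_{i,Y}$ be the skeleton and the representative map of $\mathrm{Proj}_{\Delta_i}(H_{i,Y})$. An empty window has a skeleton with one node.
3. Families $\mathcal Y_0=\{\emptyset\},\mathcal Y_1,\dots,\mathcal Y_{w-1}$ of *admissible prefixes*. Each $X\in\mathcal Y_i$ with $i\ge1$ is a subset of $\Omega_i$ and must satisfy

$$Y:=X\cap\Omega_{i-1}\in\mathcal Y_{i-1}\qquad\text{and}\qquad X\cap\Delta_i=\mathrm{rep}_{i,Y}(X\cap\Delta_i). \tag{1}$$

The windows are processed in order. Suppose that window $i$ is reached with the set $Y$ fixed to one. If $Y\in\mathcal Y_{i-1}$, we branch on $\Delta_i$ according to $\mathcal T_{i,Y}$. Otherwise we fix the variables of $\Delta_i$ to zero, one after another.

This defines a skeleton. To carry out Branch we need one membership test for $\mathcal Y_{i-1}$ and at most one recursive call.

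**Lemma 3.2** *If $Y\in\mathcal Y_{i-1}$ and $Z$ is a leaf of $\mathcal T_{i,Y}$, then $Y\cup Z$ is a leaf. Every nonempty leaf has this form, with $\Delta_i$ the last window that it meets.*

**Proof:** By (1) and induction on $i$, the tree reaches window $i$ with each $Y\in\mathcal Y_{i-1}$. It then reaches $Y\cup Z$, and 0-children complete the path. Conversely, a variable of $\Delta_i$ can be set to one only inside a skeleton $\mathcal T_{i,Y}$ with $Y\in\mathcal Y_{i-1}$. □

Suppose that $X\subseteq\Omega_i$ and $Y=X\cap\Omega_{i-1}\in\mathcal Y_{i-1}$. The *bundle* of $X$ in window $i$ is

$$\{\,Y\cup Z:\ Z\text{ is a leaf of }\mathcal T_{i,Y}\text{ in the }H_{i,Y}\text{-orbit of }X\cap\Delta_i\,\}.$$

It consists of leaves in the orbit of $X$. By induction it is nonempty, it has at most $\max\{1,|\Delta_i|^5\}$ members, and one recursive call lists it.

The empty set is a leaf and forms an orbit by itself. It therefore remains to choose the data so that the leaves in the orbit of each $X\neq\emptyset$ fall into a small, positive number of bundles that we can find.

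## 4 Windows for General Symmetry Groups

### 4.1 Intransitive Groups

Take the orbits of $\Gamma$ on $\Omega$ as windows, and let $H_{i,Y}=\Gamma_Y$. Let $\mathcal Y_i$ consist of all subsets of $\Omega_i$ that satisfy (1).

Then $\mathcal Y_i$ contains exactly one member of each orbit of subsets of $\Omega_i$. Indeed, by induction the part in $\Omega_{i-1}$ can be mapped to a unique $Y\in\mathcal Y_{i-1}$, and the freedom that remains is the action of $\Gamma_Y$ on $\Delta_i$. This member is found with Theorem 2.1 and one recursive call per window.

The last window $\Delta_i$ met by $X\ne\emptyset$ is the same throughout its orbit. Map $X$ so that its part in $\Omega_{i-1}$ is admissible. By Lemma 3.2, the leaves in its orbit are exactly the bundle of this image. Hence there are between 1 and $n^5$ of them. Both tasks use at most one recursive call per window.

### 4.2 Transitive Groups with a Small Action on Blocks

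Now let $\Gamma$ be transitive. Let it act on $m\ge2$ blocks as the primitive group $P$, with kernel $M$. In this subsection we assume that $|P|\le m^{\lambda(n)}$.

The windows are the blocks $\Delta_1,\dots,\Delta_m$, and $H_{i,Y}$ is the full stabilizer in $\Gamma$ of $Y$ and $\Delta_i$. Given $Y\subseteq\Omega_{i-1}$, order the subsets $Z$ of $\Delta_i$ as follows:

1. Larger sets rank higher.
2. Among sets of equal size, those with $Z=\mathrm{rep}_{i,Y}(Z)$ rank higher.
3. Remaining ties are broken lexicographically.

To compare two subsets of $\Omega$, take the first window in which they differ and use the order given by their common prefix. This is a total order $\succ$. The *leader* of an orbit is its largest member. Let $\mathcal Y_i$ be the family of leaders contained in $\Omega_i$.

Because size is compared first,

$$A\succ X\ \text{ and }\ A\subseteq A'\quad\Longrightarrow\quad A'\succ X. \tag{2}$$

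Indeed, if $A'\neq A$, then $A'$ has more elements than $A$ in the first window where they differ, so $A'\succ A$.

**Lemma 4.1** *If $X$ is a leader, then for every $i\in[m]$ the set $X\cap\Omega_i$ is a leader and satisfies (1). In particular, $X$ is a leaf.*

**Proof:** Let $X_i=X\cap\Omega_i$, and suppose that $\pi X_i\succ X_i$ for some $\pi\in\Gamma$. These two sets have equal size, so they first differ inside $\Omega_i$. Hence $\pi X_i\succ X$, and (2) gives $\pi X\succ X$, a contradiction. So each $X_i$ is a leader.

Put $Y=X_{i-1}$ and $Z=X\cap\Delta_i$. The set $Y\cup\mathrm{rep}_{i,Y}(Z)$ lies in the orbit of $X_i$. It ranks above $X_i$ unless $Z=\mathrm{rep}_{i,Y}(Z)$, which proves (1). The last claim follows from Lemma 3.2. □

**Lemma 4.2** *The leader of the orbit of $X$ can be found with at most $m|P|$ recursive calls and quasipolynomial additional time.*

**Proof:** We determine the leader one window at a time. Suppose that its part $Y$ in $\Omega_{i-1}$ is known. We maintain a list $\mathcal L$ of at most $|P|$ sets whose $M_Y$-orbits together consist of exactly the images of $X$ with prefix $Y$. Initially, $\mathcal L$ has one image of $X$ for each coset of $M$.

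Form the candidates $\mathrm{rep}_{i,Y}(A\cap\Delta_i)$ for $A\in\mathcal L$. By Lemma 4.1 and the inclusion $M_Y\le H_{i,Y}$, the part $Z^*$ of the leader in $\Delta_i$ is a candidate. For any candidate $Z$, the set $Y\cup Z$ is contained in an image of $X$. By (2), $Z$ cannot rank above $Z^*$. Thus $Z^*$ is the highest candidate.

To update the list, use Theorem 2.1 to look, for each $A\in\mathcal L$, for an element $\pi\in M_Y$ that maps $A\cap\Delta_i$ to $Z^*$. Replace $A$ by $\pi A$ if one exists, and delete $A$ otherwise. Any two choices of $\pi$ differ by an element of $M_{Y\cup Z^*}$, so the new list has the required property. □

Lemma 4.2 gives the membership test for $\mathcal Y_i$.

To carry out Copies, consider a leaf $\pi X=Y\cup Z$ as in Lemma 3.2, with $\emptyset\ne Z\subseteq\Delta_i$. Let $B$ be the block $\pi^{-1}\Delta_i$. Then $Y$ is the leader of the orbit of $X\setminus B$, so $B$ determines $Y$. The elements that map $X\setminus B$ to $Y$ and $B$ to $\Delta_i$ form one coset of $H_{i,Y}$. Each pair $(B,i)$ therefore contributes at most one bundle. Together with Lemma 4.1, this shows that the number of leaves in the orbit is between 1 and

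$$m^2(n/m)^5\le n^5.$$

To find the bundle for $(B,i)$, compute $Y$ and check that $Y\subseteq\Omega_{i-1}$. Choose $\sigma\in\Gamma$ with $\sigma B=\Delta_i$. Then use Theorem 2.1 to look for an element of $\Gamma_{\Delta_i}$ that maps $\sigma(X\setminus B)$ to $Y$.

Either task uses at most $m^2|P|+m^2\le m^{\lambda(n)+3}$ recursive calls, each of degree $n/m$.

### 4.3 Transitive Groups with a Large Action on Blocks

It remains to treat the case $|P|>m^{\lambda(n)}$. Put $k=\lfloor\log n\rfloor$, and take $r,s,t$ from Theorem 2.2. Since $s^r\le m\le n$, we have $r\le k$ and $|P|\le s^{sr}r^r\le m^{s+k}$. It follows that

$$(4k)^6<s\le n. \tag{3}$$

Let $\Lambda\le\Gamma$ be the subgroup that fixes the first of the $r$ coordinates. Its index is at most $k$. Its action on that coordinate is a homomorphism $\varphi:\Lambda\to\mathrm{Sym}([s])$ whose image contains $\mathrm{Alt}([s])$. We call the elements of $[s]$ *labels*. The windows will introduce the labels one at a time.

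The group $\varphi(\Lambda_\omega)$ has index at most $n<\binom s{k+1}$ in $\varphi(\Lambda)$. Theorem 2.3 therefore assigns to each variable $\omega$ a *support* $T(\omega)\subseteq[s]$ with

$$|T(\omega)|\le k,\qquad \mathrm{Alt}([s]\setminus T(\omega))\le\varphi(\Lambda_\omega).$$

The support is nonempty, because $\Lambda_\omega$ preserves the block of $\omega$ and hence a $t$-subset of $[s]$. By uniqueness, $T(\pi\omega)=\varphi(\pi)T(\omega)$ for $\pi\in\Lambda$. All labels therefore lie in the supports of equally many variables, and this number is at most $kn/s$.

The next lemma lets us permute unused labels without disturbing the variables on the other labels.

**Lemma 4.3** *Let $C\subseteq[s]$ with $|C|\ge5$. Every element of $\mathrm{Alt}(C)$ equals $\varphi(\tau)$ for some $\tau\in\Lambda$ that fixes each variable whose support misses $C$.*

**Proof:** For $U\subseteq[s]$, let $\Lambda(U)=\varphi^{-1}(\mathrm{Alt}(U))$, and let $E(U)$ be the set of variables whose support misses $U$. These variables are unaffected for the map $\Lambda(U)\to\mathrm{Alt}(U)$. So Theorem 2.4 proves the lemma for sets of size at least $k+9$.

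Suppose that $|C|<k+9$. By (3), there are $k+1$ disjoint sets $D_0,\dots,D_k$ of size $k+9$ outside $C$. Let $L_i$ be the pointwise stabilizer of $E(C\cup D_i)$ in $\Lambda(C)$. This set is $\Lambda(C)$-invariant, so $L_i$ is normal in $\Lambda(C)$. The first part of the proof, applied to $C\cup D_i$, gives $\varphi(L_i)=\mathrm{Alt}(C)$.

The intersection of two normal subgroups contains their commutator, and $\mathrm{Alt}(C)$ equals its own commutator subgroup. By induction, $L_0\cap\dots\cap L_k$ maps onto $\mathrm{Alt}(C)$. A support has at most $k$ labels, so it misses some $D_i$. Hence this intersection fixes $E(C)$ pointwise. □

Let $w=s-3$, and define

$$\Omega_j=\{\omega:T(\omega)\subseteq[j]\}\quad(0\le j<w),\qquad \Omega_w=\Omega,\qquad \Delta_j=\Omega_j\setminus\Omega_{j-1}.$$

Then $\Omega_0=\emptyset$. The last window introduces four labels and every other window introduces one, so

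$$|\Delta_j|\le 4kn/s<n. \tag{4}$$

For $0\le j<w$, let $\Lambda_j$ be the subgroup of $\Lambda$ that preserves $[j]$. Put

$$K_j=\Lambda_{j-1}\cap\Lambda_j\quad(1\le j<w),\qquad K_w=\Lambda_{w-1}.$$

The group $K_j$ preserves both $\Omega_{j-1}$ and $\Delta_j$. We take $H_{j,Y}$ to be the stabilizer of $Y$ in $K_j$.

**Example 4.1** Let $\mathrm{Sym}([s])$ act on the edges of a large complete graph. The support of an edge is its pair of endpoints. For $j<w$, the window $\Delta_j$ consists of the edges from vertex $j$ to earlier vertices, and $H_{j,Y}$ acts on it through the automorphism group of the graph $Y$. That group is not known in advance, so the recursion is needed even in this case.

The admissible prefixes are supplied by the following lemma.

**Lemma 4.4** *There are families $\mathcal Y_j$, $0\le j<w$, that satisfy (1) and have these properties.*

*(i) $\mathcal Y_j$ contains exactly one member of each $\Lambda_j$-orbit of subsets of $\Omega_j$. This member can be found with at most $j$ recursive calls and quasipolynomial additional time.*

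*(ii) The groups $\Lambda_j$ and $K_{j+1}$ have the same orbits on subsets of $\Omega_j$.*

**Proof:** Part (ii) is trivial for $j=w-1$. Otherwise $C=[s]\setminus[j]$ has at least five labels. Given $\pi\in\Lambda_j$, Lemma 4.3 provides $\tau\in\Lambda_j$ that fixes $\Omega_j$ pointwise and sends the label $\varphi(\pi)(j+1)$ to $j+1$. Then $\tau\pi$ lies in $K_{j+1}$ and agrees with $\pi$ on $\Omega_j$.

For (i), we define maps $\rho_j$ on the subsets of $\Omega_j$, starting with $\rho_0(\emptyset)=\emptyset$. Given $X\subseteq\Omega_j$ with $j\ge1$, let

$$X^*=\mathrm{can}(\Lambda_j,X),\qquad Y=\rho_{j-1}(X^*\cap\Omega_{j-1}).$$

By (ii), some $\pi\in K_j$ maps $X^*\cap\Omega_{j-1}$ to $Y$. Take the one returned by the algorithm of Theorem 2.1, and set

$$\rho_j(X)=Y\cup\mathrm{rep}_{j,Y}\big((\pi X^*)\cap\Delta_j\big).$$

This set lies in the $\Lambda_j$-orbit of $X$. It depends only on $X^*$, and hence only on that orbit. The image $\mathcal Y_j$ of $\rho_j$ therefore satisfies (i) and (1). □

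A set $X\subseteq\Omega_j$ is admissible exactly when $\rho_j(X)=X$. It remains to count and list the leaves.

**Lemma 4.5** *The leaves in the $\Lambda$-orbit of a nonempty set $X$ form a union of at least one and at most $s^4$ bundles. They can be listed with at most $s^5$ recursive calls and quasipolynomial additional time.*

**Proof:** By Lemma 4.4, every $K_j$-orbit of subsets of $\Omega_j$ has members whose part in $\Omega_{j-1}$ is admissible. These members all have the same prefix $Y$, and they form one $H_{j,Y}$-orbit. So each $K_j$-orbit determines one bundle, which we can list with at most $s$ recursive calls. Taking $j=w$ shows that the orbit of $X$ contains a leaf.

Let $\mathcal O_j$ be the family of $\Lambda$-images of $X$ that lie in $\Omega_j$ and meet $\Delta_j$. By Lemma 3.2, it suffices to cover each $\mathcal O_j$ by $K_j$-orbits of images of $X$, using at most $s^4$ orbits in total.

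For $j=w$ we use coset representatives of $K_w$ in $\Lambda$. There are $\binom s4$ of them.

For $j<w$, let $S$ be the union of the supports of the variables in $X$. If $\pi X\in\mathcal O_j$, then $\varphi(\pi)$ maps $S$ into $[j]$ and maps some $v\in S$ to $j$. We claim that $v$ determines the $K_j$-orbit of $\pi X$. Let $\pi'$ be another such element with the same $v$, and put

$$D=\varphi(\pi)^{-1}([j])\setminus S,\qquad D'=\varphi(\pi')^{-1}([j])\setminus S.$$

These sets have equal size. If they are empty, let $\tau$ be the identity. Otherwise $|S|<j\le s-4$, so $C=[s]\setminus S$ has at least five labels. Some element of $\mathrm{Alt}(C)$ maps $D$ to $D'$, and Lemma 4.3 lifts it to an element $\tau$ with $\tau X=X$.

In both cases, $\pi'\tau\pi^{-1}$ maps $\pi X$ to $\pi'X$, preserves $[j]$ and fixes the label $j$. It therefore lies in $K_j$, which proves the claim.

If $|S|\le j$, a suitable $\pi$ exists for each $v\in S$, because $\mathrm{Alt}([s])$ is $(s-2)$-transitive. It can be found in polynomial time. The total number of orbits used is at most $s^2+\binom s4\le s^4$. □

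We use this skeleton for $\Gamma$ as well. Each $\Gamma$-orbit is a union of at most $k$ orbits of $\Lambda$, which we obtain from coset representatives. By (3) and (4), the number of leaves in a $\Gamma$-orbit is between 1 and

$$k\,s^4\left(\frac{4kn}{s}\right)^5=\frac{4^5k^6}{s}\,n^5\le n^5.$$

Put $\gamma=s/(4k)$, so that $\gamma\ge s^{5/6}\ge2$. Either task uses at most $ks^5\le s^6\le\gamma^8$ recursive calls, each of degree at most $n/\gamma$.

### 4.4 The Complexity of Processing a Node

**Proof of Theorem 3.1:** Sections 4.1–4.3 cover all groups and establish the bounds on the number of leaves. Apart from its recursive calls, one invocation of Branch or Copies takes quasipolynomial time. We must therefore count the invocations.

Let $n_0\ge2$ be the original degree, and put $\beta=\lambda(n_0)+4$. We show by induction that a task of degree $n\le n_0$ causes at most $n^\beta$ invocations, itself included. This is clear for $n=1$.

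In Section 4.1 there are at least two nonempty windows, so the count is at most

$$1+\sum_i|\Delta_i|^\beta\le 2+(n-1)^\beta\le n^\beta.$$

In Sections 4.2 and 4.3 it is at most

$$1+m^{\lambda(n)+3}(n/m)^\beta\qquad\text{and}\qquad 1+\gamma^8(n/\gamma)^\beta,$$

respectively. Both quantities are at most $1+n^\beta/2\le n^\beta$. Since $n_0^\beta=\exp(O(\log^7 n_0))$, the total time is quasipolynomial. □

## 5 Exact Pruning and Integer Programs

### 5.1 Choosing the Representatives

Selecting one leaf of $\mathcal T(\mathcal G)$ from each orbit may leave large subtrees with no selected leaf, and we need to recognize these subtrees. A random selection solves the problem. With high probability, every large subtree then has a selected leaf among its first few leaves, and small subtrees can be searched completely.

**Proof of Theorem 1.1:** For the deterministic algorithm, use $\mathcal T(\mathcal G)$ and reject a leaf $X$ unless $X=\mathrm{rep}(\mathcal G,X)$. This gives (a). Every set $F_1^a$ is a leaf of the skeleton, which gives (c). Distinct nodes of the same depth have distinct leaves below them, so there are at most $n^5N(\mathcal G)$ nodes at each depth. The time bound is that of Theorem 3.1.

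For the randomized algorithm, put $\mu=n^5$ and $d=6n\mu$. Let $\mathbb F$ be the field with $2^{6n}$ elements. Through their binary encodings, we regard subsets of $\Omega$ as elements of $\mathbb F$, and elements of $\mathbb F$ as integers. The random bits specify a uniformly random polynomial $h$ over $\mathbb F$ of degree less than $d$. Its values at any $d$ distinct points are independent and uniform.

If the leaves in an orbit are $X_0,\dots,X_{\ell-1}$ in lexicographic order, we select

$$X_i\qquad\text{with}\qquad i=h(X_0)\bmod \ell .$$

Let $\mathcal R$ be the set of selected leaves. One call to Copies and one evaluation of $h$ decide whether a leaf is in $\mathcal R$. Each leaf is selected with probability at least $1/\ell-2^{-6n}\ge 1/(2\mu)$, and the selections in any $d$ distinct orbits are independent.

To test a node of the skeleton, list the leaves below it in depth-first order. Keep the node as soon as a member of $\mathcal R$ appears, and discard it if none does. Properties (a)–(c) then hold for every $h$.

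Since 0-children are always present, each further leaf is reached with $O(n)$ calls to Branch. It thus suffices to show that, with high probability, no test lists more than $\mu d$ leaves.

Consider a node with more than $\mu d$ leaves below it. Its first $\mu d$ leaves do not depend on $h$, and by Theorem 3.1 they meet at least $d$ orbits. The probability that none of them is selected is at most

$$\left(1-\frac1{2\mu}\right)^{d}\le e^{-3n}.$$

The skeleton has fewer than $2^{n+1}$ nodes, and $2^{n+1}e^{-3n}\le2^{-n}$. This proves (d). □

### 5.2 The Size of the Branch-and-Bound Tree

The nodes of our tree are ordinary subproblems, so they can also be pruned by their LP relaxations. Property (c) then bounds the search in terms of the instance.

**Corollary 5.1** *Consider a 0/1 minimization problem whose feasible set and objective are invariant under $\mathcal G$. Either tree of Theorem 1.1 contains exactly one vector from each orbit of feasible solutions.*

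*For a cutoff value $z$, let $\nu$ be the number of orbits that contain a set $F$ such that the LP relaxation has a solution of value at most $z$ with $x_i=1$ for all $i\in F$. Then at most $(n+1)n^5\nu$ nodes have an LP solution of value at most $z$.*

*For a packing problem with constraints $Ax\le b$ and $A\ge0$, the number $\nu$ is at most the number of non-isomorphic feasible solutions.*

**Proof:** The first claim follows from (a). If node $a$ has an LP solution of value at most $z$, then $F_1^a$ lies in one of the $\nu$ orbits. By (c), there are at most $n^5\nu$ such sets. Nodes with the same set $F_1^a$ all contain the same 0/1 vector, so at most one of them occurs at each depth. Finally, if $A\ge0$ and the relaxation is feasible with the variables of $F$ fixed to one, then $F$ is itself a feasible solution. □

### 5.3 A Barrier to Polynomial Time

A deterministic polynomial bound per node would have consequences for graph isomorphism. The argument is the one used by Anders, Brenner and Rattan [1] for symmetry-breaking constraints.

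**Proposition 5.2** *Suppose that a deterministic algorithm, taking polynomial time per node, has property (a) for the symmetric groups acting on the edges of complete graphs. Then graph isomorphism is in coNP.*

**Proof:** Given two graphs on the same vertex set, guess a relabeling of each. Follow the two resulting vectors down the tree, and accept if they are distinct kept leaves. An accepting guess exists exactly when the graphs are not isomorphic. □

## 6 Conclusion

Exact symmetry pruning, which modified orbital branching provides for orbitopes, extends to every permutation group at a randomized quasipolynomial cost per node. The coNP-complete test of isomorphism pruning can be avoided by choosing the representatives and the branching order together.

The result has two limitations. The algorithm dictates the branching variable, and it would be useful to know how much of that choice can be returned to the solver. Also, our deterministic version achieves the tree bound in (b) only up to a factor $n^5$. Replacing $n^5$ by 1 in Theorem 3.1 would remove both this factor and the need for random bits. We have not been able to do so.
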